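# The optimal exponent for unweighted branching particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal filter of a smooth elliptic diffusion on the $d$-dimensional torus, observed in independent white noise, is approximated by a system of equally weighted particles. The system starts with $n$ particles, which move like the signal and branch at the multiples of $n^{-2\alpha}$. For independent branching, Crisan and Xiong found that the best rate is $n^{-1/3}$. We optimize over all unbiased branching mechanisms and initial configurations. For $0<\alpha<1$, $s>d/2$ and $s\ge1$, the least root mean square error in $H^{-s}$ is $n^{-\kappa+o(1)}$, where $\kappa=\min\{\alpha,\frac12,s(1-\alpha)/(d-2)_+\}$. For $\alpha>1$ no mechanism converges. If $d/2<s<d-1$, every mechanism with minimal variance offspring numbers misses the best rate by a power of $n$. For $\frac12<\alpha<1$ and large $s$, the mechanism that we construct satisfies a central limit theorem at rate $n^{-1/2}$ with no branching noise in the limit.

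*2020 Mathematics Subject Classification.* Primary: 60G35; Secondary: 60F05, 60J80, 65C35.

*Key words and phrases.* Nonlinear filtering, branching particle system, resampling, optimal rate.

## 1. Introduction

Branching particle approximations of the continuous time filter go back to [9] and [8]; see [2] for an account. Particles explore the state space, and at short intervals each is replaced by a random number of offspring whose mean is its likelihood weight. Frequent branching keeps the weights nearly equal, but every branching adds noise. Crisan and Xiong [10] quantified this conflict for independent branching. We determine how much of it is unavoidable.

Let the signal $X$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and the finite dimensional observation $Y$ satisfy
$$dX_t=b(X_t)dt+\sigma(X_t)dB_t,\qquad Y_t=\int_0^th(X_u)du+W_t,$$
where $X_0$ and the Brownian motions $B,W$ are independent. The filter $\pi_t$ is the law of $X_t$ given $\mathcal G_t=\sigma(Y_u:u\le t)$. The following condition is always in force.

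**(S):** *$b,\sigma,h$ are smooth, $\sigma$ is everywhere invertible, $h$ is not constant, and $\pi_0$ has a density $p_0$ bounded above and away from zero.*

Let $\delta=n^{-2\alpha}$, $\alpha>0$. We start with $n$ particles, placed independently of $Y$. For $j\delta\le t<(j+1)\delta$, the $n_t$ living particles $X^i$ follow the signal equation with independent Brownian motions $B^i$. Put
$$M^i_t=\exp\Big(\int_{j\delta}^th(X^i_u)\cdot dY_u-\frac12\int_{j\delta}^t|h(X^i_u)|^2du\Big),\qquad \bar M_t=\frac1{n_t}\sum_iM^i_t,\qquad w^i_t=\frac{M^i_t}{\bar M_t}.$$
At $t=(j+1)\delta$, particle $i$ is replaced by $\xi^i\in\{0,1,2,\dots\}$ particles at its position. The vector $(\xi^i)$ is any function of the past and of fresh randomness such that
$$\mathbb E(\xi^i|\mathcal F_{t-})=w^i_{t-}.\tag{1.1}$$
Here $\mathcal F_t$ is generated by the observations and by the randomness of the algorithm. A *mechanism* is such a rule together with a choice of initial positions. It has *minimal variance* if $\xi^i\in\{\lfloor w^i\rfloor,\lceil w^i\rceil\}$. Independent branching [10], tree based branching [2, 7] and systematic resampling in any order all have minimal variance.

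The hybrid and the unweighted filters are
$$\pi^n_t=\frac1n\sum_iw^i_t\delta_{X^i_t},\qquad \tilde\pi^n_t=\frac1n\sum_i\delta_{X^i_t}.$$
For fixed $T>0$ and $s>d/2$ we measure their errors by
$$\mathcal E_s(\mu)=\sup_{t\le T}\mathbb E\|\mu_t-\pi_t\|_{-s}^2,\qquad \|\nu\|_{-s}^2=\sum_{p\in\mathbb Z^d}(1+|p|^2)^{-s}|\hat\nu(p)|^2 .$$

For independent branching, the error found in [10] is of order $n^{-(1-\alpha)/2}$ with weights and $n^{-\alpha}\vee n^{-(1-\alpha)/2}$ without. Thus neither filter reaches the Monte Carlo rate, and the best exponent without weights is $\frac13$. Our main result, Theorem 5.5, states that for $s\ge1$ and $0<\alpha<1$,
$$\inf_{\text{mechanisms}}\mathcal E_s(\tilde\pi^n)=n^{-2\kappa(\alpha)+o(1)},\qquad \kappa(\alpha)=\min\Big\{\alpha,\ \frac12,\ \frac{s(1-\alpha)}{(d-2)_+}\Big\},\tag{1.2}$$
with the convention $1/0=\infty$. The optimal exponent is therefore
$$\max_\alpha\kappa(\alpha)=\min\Big\{\frac12,\ \frac{s}{s+(d-2)_+}\Big\}.\tag{1.3}$$
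It equals $\frac12$ when $d\le4$ or $s\ge d-2$. It always exceeds $\frac13$, which is its infimum over $d$ and $s$.

Minimal variance mechanisms cannot have an exponent larger than $(s+1)/(s+d+1)$ (Theorem 3.3). This is smaller than (1.3) when $d/2<s<d-1$. We also show that, for every $\alpha<1$, the branching noise can be removed from the central limit theorem for $\pi^n$, and for $\frac12<\alpha<1$ from that for $\tilde\pi^n$ (Theorem 6.1). For $\alpha>1$ no mechanism converges (Theorem 3.2).

The third term in (1.2) has a simple origin. Put
$$N=n\sqrt\delta=n^{1-\alpha}.$$
A cube of side $\ell$ contains about $n\ell^d$ particles. Because the number of their descendants is an integer, (1.1) forces it to fluctuate, and the family dies out in a time of order $N\ell^d$. Diffusion needs time $\ell^2$ to refill the cube. Hence holes form if $N\ell^{d-2}$ is small. The main work is to show that, when $N\ell^{d-2}$ is large, the branching noise can be cancelled at all wavelengths slightly longer than $\ell$ without violating (1.1).

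Exact rates for independent branching were obtained in [6] and [10], and bounds in negative Sobolev norms for a related model in [17]. For fixed $\delta$, weighted filters converge at rate $n^{-1/2}$ [2, 7]. Gerber, Chopin and Whiteley [15] proved that resampling along a Hilbert curve adds no asymptotic variance over a fixed number of steps. The bound $n^{-1-2/d}$ on its variance per step [18] sums to $o(1/n)$ over $1/\delta$ steps only if $\alpha<1/d$. Frequent resampling is studied in [5] for fixed $n$ and weights $1+O(\delta)$, whereas ours are $1+O(\sqrt\delta)$. Feedback filters [20] keep equal weights by changing the motion, and lie outside our class.

Several ideas are borrowed. The holes are a form of the clustering of critical branching systems [11]. The construction uses the cube method [12] and local moment matching as in [19]. It also uses the fact, familiar from number partitioning [16, 4], that integer combinations of random vectors approximate targets very accurately.

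Our model is narrower than that of [10], which allows the state space $\mathbb R^d$, correlated noises and Hilbert space valued observations. Our rates are in terms of the number of particles. The construction involves a finite search, and we make no claim about its running time.

Section 2 collects estimates valid for all mechanisms, and Section 3 proves the lower bounds. The mechanism is built in Section 4 and analysed in Section 5. Section 6 contains the central limit theorem. The letters $K$ and $c$ stand for positive constants that do not depend on $n$ and may change from line to line.

## 2. Preliminary results

We write $\|\cdot\|_{i,p}$ for the norm of $W^{i,p}(\mathbb T^d)$, $|\mu|$ for total variation, and $L$ for the generator of $X$. Given a dyadic length $\ell$, a *cell* $Q$ is a dyadic cube of side $\ell$. Its centre is $x_Q$, and $3Q$ is the concentric cube of side $3\ell$.

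An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. Such bounds will be uniform in all indices, so polynomially many of these events may be intersected. Freedman's inequality [13] states that a martingale $S$ starting at zero, with jumps at most $a$, satisfies
$$\mathbb P(|S_t|\ge xa,\ \langle S\rangle_t\le a^2)\le2e^{-x^2/(2+2x)}.$$

The innovation $I_t=Y_t-\int_0^t\langle\pi_u,h\rangle du$ is an $\mathcal F_t$-Brownian motion independent of the $B^i$. Put
$$\bar h_t=n_t^{-1}\sum_iw^i_th(X^i_t),\qquad \Delta_t=\langle\pi_t,h\rangle-\bar h_t,$$
with $\bar h_t=0$ after extinction. In statements about a branching, weights and positions are those just before it. The branching error at time $t$ is
$$e_t=\sum_i(\xi^i-w^i)\delta_{X^i}.$$

**Lemma 2.1.** *Let $u\in\delta\mathbb N$ and condition on $\mathcal F_u$. During the next step, in every $L^p$ with $p<\infty$,*
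$$w^i_t=1+(h(X^i_u)-\bar h_u)\cdot(I_t-I_u)+O(\delta).\tag{2.1}$$
*Moreover, let $F\ge0$ be a functional of paths on $[u,t]$, $t\le T$. The expected sum of $F$ over the lines of descent of a particle at $x$ is at most $K\,\mathbb E(F(X)|X_u=x)$.*

*Proof.* By Itô's formula,
$$dw^i=w^i(h(X^i)-\bar h)\cdot(dI+\Delta\,dt).\tag{2.2}$$
Since $h,\bar h,\Delta$ are bounded, $w^i_t-1$ is $O(\sqrt\delta)$ in $L^p$, and hence so is $\bar h_t-\bar h_u$. Substitution in (2.2) gives (2.1). If we also condition on the particle paths during the step, $I$ remains a Brownian motion, so the mean of $w^i$ is at most $e^{K\delta}$. The last assertion follows from (1.1) by induction over the steps. □

Let $U=\pi^n-\pi$. Then $\Delta=\bar h\langle U,1\rangle-\langle U,h\rangle$, so $|\Delta|\le K(1\wedge\|U\|_{-s})$. From (2.2) and the Kushner–Stratonovich equation,
$$\begin{aligned}d\langle U,f\rangle={}&\langle U,Lf\rangle dt+\langle U,f(h-\bar h)\rangle\cdot(dI+\Delta\,dt)+\langle\pi,f\rangle\Delta\cdot dI\\&+\langle\pi,f(h-\bar h)\rangle\cdot\Delta\,dt+d\mathcal M^f+d\hat{\mathcal M}^f.\end{aligned}\tag{2.3}$$
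Here
$$d\mathcal M^f=\frac1n\sum_iw^i\nabla^*f\sigma(X^i)dB^i,\qquad \hat{\mathcal M}^f_t=\frac1n\sum_{u\le t}\langle e_u,f\rangle .$$
These are orthogonal martingales, square integrable whenever $\mathcal E_s(\pi^n)<\infty$.

As in [10], we also use the dual of the Zakai equation. Given $t\le T$ and a smooth $f$, let
$$\psi_u(x)=\mathbb E\Big(f(X'_t)\exp\Big(\int_u^th(X')\cdot dY-\frac12\int_u^t|h(X')|^2dv\Big)\Big|X'_u=x,\ \mathcal G_T\Big),$$
where $X'$ is a copy of the signal independent of $Y$. The unnormalized filter is given by $\langle V_t,f\rangle=\langle\pi_0,\psi_0\rangle$, and $\pi_t=V_t/\langle V_t,1\rangle$.

**Lemma 2.2.** *For each integer $r$ there is a $\mathcal G_T$-measurable $\Gamma\ge1$, with all moments finite, such that the densities of $V_t$ and $\pi_t$ lie in $[\Gamma^{-1},\Gamma]$ and*
$$\|\psi_u\|_{i,p}+\sqrt{t-u}\,\|\psi_u\|_{i+1,p}\le\Gamma\|f\|_{i,p}\tag{2.4}$$
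*for all $u<t\le T$, $i\le r+1$, $p\in\{1,\infty\}$ and smooth $f$.*

*Proof.* Cut $[0,T]$ at the successive times at which $Y$ has moved a distance one. Since $Y$ has bounded drift, the number $\nu$ of pieces has all exponential moments.

On a piece starting at $v$, put $y_u=Y_u-Y_v$. The pathwise form of the filtering equations [2, Chapter 5] says that $e^{h\cdot y_u}\psi_u$ solves the backward equation for the operator
$$e^{h\cdot y_u}Le^{-h\cdot y_u}-\tfrac12|h|^2 .$$
This is $L$ plus a first order operator whose coefficients have deterministic bounds on all spatial derivatives. The derivatives of the solution up to order $i$ solve a system of the same form.

The Gaussian bounds on the fundamental solution [14] give $\|e^{vL}g\|_{0,p}+\sqrt v\|e^{vL}g\|_{1,p}\le K\|g\|_{0,p}$. Duhamel's formula and Gronwall's lemma then give (2.4) within a piece, with a deterministic constant. By the maximum principle for the adjoint equation, the bounds on the density of $V$ worsen by at most a constant factor on each piece. Finally, some piece meets $[u,t]$ in an interval of length at least $(t-u)/\nu$. We may therefore take $\Gamma=K^\nu$. □

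Suppose now that $n_t\equiv n$. Let $\eta_t=\bar M_t\prod_{0<j\delta\le t}\bar M_{j\delta-}$ and $V^n=\eta\,\pi^n$. Since $d\eta=\eta\,\bar h\cdot dY$, every moment of $\sup_{t\le T}(\eta_t+\eta_t^{-1})$ is bounded uniformly in $n$. Given $Y$, the Markov property makes $M^i_u\psi_u(X^i_u)$ a martingale during each step. Hence, as in [10, Lemma 2.2],
$$\begin{aligned}n\langle V^n_t-V_t,f\rangle&=n\langle\pi^n_0-\pi_0,\psi_0\rangle+\int_0^t\eta_u\sum_iw^i_u\nabla^*\psi_u\sigma(X^i_u)dB^i_u+\sum_{u\le t}\eta_u\langle e_u,\psi_u\rangle\\&\equiv S_1+S_2+S_3 .\end{aligned}\tag{2.5}$$
Both $S_2$ and $S_3$ are terminal values of martingales for the filtration $\mathcal F_u\vee\mathcal G_T$.

## 3. Lower bounds

The constants in this section do not depend on the mechanism. Let $h_1$ be a nonconstant component of $h$. Fix dyadic cubes $A_1,A_2$ of equal size with $\inf_{A_2}h_1>\sup_{A_1}h_1$. At any time, on at least one of them $h_1-\bar h_1$ has constant sign and modulus at least half this gap. Call such a cube *active*.

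For a cell $Q$, let $\phi_Q(x)=\phi((x-x_Q)/\ell)$. Here $\phi\not\equiv0$ is a fixed smooth function with values in $[0,1]$ and support in $[-\frac14,\frac14]^d$.

**Theorem 3.1.** *There is $c_0>0$ with the following property. Let $\ell$ be dyadic, with $\sqrt\delta/c_0\le\ell\le c_0$ and $N\ell^{d-2}\le c_0$. Then for every mechanism and every branching time $t\in[\ell^2,T]$,*
$$\mathbb P(\|\pi^n_t-\pi_t\|_{-s}\ge c_0\ell^s)\ge\tfrac12 .$$

*Proof.* Put $k=n\ell^d$, $J=\lfloor\varepsilon\ell^2/\delta\rfloor$ and $t_j=t-(J-j)\delta$, where $\varepsilon<1$ will be chosen later. For a cell $Q\subset A_i$, let $Z_j$ count the particles at time $t_j$ whose lines were in $Q$ at each of $t_0,\dots,t_j$. Let $W_j$ be their total weight at the end of the next step. By (2.1), given $\mathcal F_{t_j}$,
$$|\mathbb E(W_j-Z_j)|\le K\delta Z_j,\qquad \mathbb E|W_j-Z_j|\ge c\sqrt\delta\,Z_j\ \text{ if $A_i$ is active}.$$

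Let $F$ interpolate the square root linearly between the integers. It is concave, and for each integer $z\ge1$ there is $s_z\in[0,z^{-1/2}]$ with
$$F(x)\le\sqrt z+s_z(x-z)-\tfrac18z^{-3/2}|x-z|,\qquad x\ge0.$$
Since $Z_{j+1}$ is an integer with conditional mean at most $W_j$, Jensen's inequality gives $\mathbb E(\sqrt{Z_{j+1}}|\mathcal F_{t_{j+1}-})\le F(W_j)$. Therefore
$$\mathbb E\sqrt{Z_{j+1}}\le(1+K\delta)\mathbb E\sqrt{Z_j}-c\sqrt\delta\ \mathbb E\big(Z_j^{-1/2};\,Z_j>0,\ A_i\text{ active at }t_j\big).$$
Summing over $j$, we obtain
$$\mathbb E\sum_{j<J}Z_j^{-1/2}1\{Z_j>0,\ A_i\text{ active at }t_j\}\le K(\mathbb EZ_0/\delta)^{1/2}.\tag{3.1}$$

Let $A\in\{A_1,A_2\}$ be active at least half of these $J$ times, and let $H>1$. If $Q\subset A$ and $Z_J>0$, then either $\max_jZ_j>Hk$, or the sum in (3.1) is at least $J/(2\sqrt{Hk})$. The first event has probability at most $K\mathbb EZ_0/(Hk)$, because $e^{-K\delta j}Z_j$ is a supermartingale. The means $\mathbb EZ_0$ sum over the cells to at most $n$. By the Cauchy–Schwarz inequality, the expected proportion of cells of $A$ with $Z_J>0$ is thus at most
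$$K\big(H^{-1}+\sqrt H\,N\ell^{d-2}/\varepsilon\big).\tag{3.2}$$

Let $f$ be the sum of $\phi_Q$ over the cells of $A$ with $Z_J=0$. Its $H^s$ norm is at most $K\ell^{-s}$. If (3.2) is small enough, Lemma 2.2 gives $\langle\pi_t,f\rangle\ge c_1$ with probability at least $\frac34$, where $c_1$ does not depend on $\varepsilon$.

On the other hand, the line of any particle in the support of $f$ has travelled at least $\ell/4$ since $t_0$. Lemma 2.1 and Doob's inequality give $\mathbb E\langle\pi^n_t,f\rangle\le K\varepsilon$. Choose $\varepsilon$ so that $\langle\pi^n_t,f\rangle\le c_1/2$ with probability at least $\frac34$. Then take $H$ large and finally $c_0$ small. □

**Theorem 3.2.** *For all large $n$, every mechanism satisfies the following.*

*(a) $\mathcal E_s(\pi^n)\ge c/n$ and $\mathcal E_s(\tilde\pi^n)\ge c(\delta+\mathcal E_s(\pi^n))$.*

*(b) If $d\ge3$ and $\alpha<1$, then $\mathcal E_s(\pi^n)+\delta^s\ge cN^{-2s/(d-2)}$.*

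*(c) If $\alpha>1$, or if $\alpha=1$ and $d\ge3$, then $\mathcal E_s(\pi^n)\ge c$.*

*Proof.* (a) By (2.3), $\mathbb E(\mathcal M^f_T)^2\le K\mathcal E_s(\pi^n)$ for $f=\cos2\pi x_1$ and $f=\sin2\pi x_1$. By ellipticity, the sum of the two left sides is at least $cn^{-2}\int_0^T\mathbb E\sum_i(w^i_t)^2dt$. This is at least $cT/n$, since $\sum_i(w_t^i)^2\ge n_t$ and $\mathbb En_t=n$.

Next let $t=(j+\frac12)\delta\le T$, and let $G$ be the first component of $I_t-I_{j\delta}$. Then $\mathbb E(G\langle\tilde\pi^n_t,h_1\rangle)=0$, whereas
$$\mathbb E(G\langle\pi_t,h_1\rangle)=\int_{j\delta}^t\mathbb E\,\mathrm{Var}_{\pi_u}(h_1)\,du+O(\delta^{3/2})\ge c\delta .$$
Hence $\mathcal E_s(\tilde\pi^n)\ge c\delta$. Part (a) now follows from
$$\mathbb E\|\pi^n_t-\tilde\pi^n_t\|_{-s}^2\le K\delta\,\mathbb E(n_t/n)^2\le K\delta(1+\mathcal E_s(\tilde\pi^n)).\tag{3.3}$$

(b) Take the largest dyadic $\ell$ with $N\ell^{d-2}\le c_0$. Either Theorem 3.1 applies, or $\ell^{2s}\le K\delta^s$.

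(c) Apply Theorem 3.1 with a small fixed $\ell$. □

**Theorem 3.3.** *Let $\alpha<1$. For all large $n$, every minimal variance mechanism satisfies*
$$\mathcal E_s(\tilde\pi^n)\ge c\big(\delta+N^{-(2s+2)/d}\big)\ge c\,n^{-2(s+1)/(s+d+1)} .$$

*Proof.* Take the largest dyadic $\ell$ with $\lambda=N\ell^d\le\varepsilon$, where $\varepsilon$ is a small constant. By Theorem 3.2(a), we may assume that both $\delta$ and $\mathcal E=\mathcal E_s(\pi^n)$ are at most $\ell^{2s+2}$.

If $g_Q$ is supported in $5Q$ and $\|g_Q\|_{i,\infty}\le K_i\ell^{-i}$ for all $i$, then $\|\sum a_Qg_Q\|_{H^s}^2\le K\ell^{d-2s}\sum a_Q^2$. By duality,
$$\sum_Q\mathbb E\langle U_t,g_Q\rangle^2\le K\ell^{d-2s}\mathcal E .\tag{3.4}$$
Integrate (2.3) over $[0,\ell^2]$ with $f=\phi_Q$, and apply (3.4) to $\phi_Q$, $h\phi_Q$ and $\ell^2L\phi_Q$. Since $\sum_Q\langle\pi,\phi_Q\rangle^2\le1$, we get
$$n^{-2}\sum_{u\le\ell^2}\sum_Q\mathbb E\langle e_u,\phi_Q\rangle^2\le K\ell^{d-2s}\mathcal E .\tag{3.5}$$

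Fix a branching time $u$. Call $Q$ *regular* if, at time $u-\delta$, it lies in an active cube, $\langle\pi^n,\phi_Q\rangle\ge c\ell^d$ and $\pi^n(3Q)\le K\ell^d$. The right side of (3.4) is $o(\ell^d)$. So by Lemma 2.2, for suitable constants, the expected number of regular cells is at least $c\ell^{-d}$.

Let $G=(I_u-I_{u-\delta})/\sqrt\delta$. For a regular cell, with conditional probability at least $\frac12$ we have $|G|\le K$ and $|(h(x_Q)-\bar h_{u-\delta})\cdot G|\ge c$. Moreover, w.o.p. all particles move by $o(\ell)$ during the step and all remainders in (2.1) are $o(\sqrt\delta)$. On these events,
$$\Big|\sum_i(w^i-1)\phi_Q(X^i)\Big|\ge c\lambda,\qquad \sum_{X^i\in Q}|w^i-1|\le K\lambda\le\tfrac12 ,$$
provided $\varepsilon$ is small.

Minimal variance gives $\mathbb P(\xi^i\ne1|\mathcal F_{u-})=|w^i-1|$. Thus $\sum_i(\xi^i-1)\phi_Q(X^i)$ vanishes with conditional probability at least $\frac12$, while its mean has modulus at least $c\lambda$. Its variance is therefore at least $c\lambda^2$. The left side of (3.5) is then at least $cn^{-2}\delta^{-1}\ell^{2-d}\lambda^2=c\ell^{d+2}$. Hence $\mathcal E\ge c\ell^{2s+2}$, which proves the first inequality. The second follows by minimizing over $\delta$. □

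## 4. A branching mechanism that cancels its own noise

Rounding weights to integers causes errors of the size of one particle. Transferring an offspring between two nearby parents has a much smaller effect on smooth functions. We will keep nearby parents available at every scale, and use such transfers to cancel the local moments of the error.

**Parameters.** Fix $0<\alpha<1$ and
$$0<\beta<\beta'<\beta_*=\min\Big\{\alpha,\ \frac1d,\ \frac{1-\alpha}{(d-2)_+}\Big\}.$$
From now on $n$ is large. Let $\ell$ be dyadic with $\frac12n^{-\beta'}<\ell\le n^{-\beta'}$, and put
$$k=n\ell^d,\qquad \theta=\max\{\ell^2,\ N^{-1},\ (N\ell^{d-2})^{-1}\}.$$
Choose $\gamma>0$ so small that $R=\lceil n^\gamma\rceil$ satisfies
$$\theta+k^{-1}+\delta/\ell^2\le R^{-6},\tag{4.1}$$
and put $m=\lfloor k/R^2\rfloor$.

Let $\Lambda=\lceil n^\epsilon\rceil$. We write $x\preceq y$ if $x\le\Lambda^Cy$ for large $n$, where $C$ depends only on $d$. Constants and logarithms are absorbed in this notation. Only finitely many exponents $C$ occur. We take $\epsilon>0$ so small that each of these powers $\Lambda^C$ is $o(R)$ and $o(n^{\beta'-\beta})$. Then we fix an integer $r\ge d$ with $\Lambda^r\ge n^8$.

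For $j\in\mathbb Z$ let
$$\tau_j=\Lambda^{2j}\delta,\qquad a_j=\sqrt{\tau_j}/\ell .$$
Let $J$ be the largest index with $a_J\le\Lambda^{-2}$. Then $1\le J\le K$, $a_J>\Lambda^{-3}$ and $a_{-r}\le n^{-8}$.

For a signed measure $\mu$ on $3Q$, let $\Phi_Q(\mu)\in\mathbb R^D$ list the integrals of the nonconstant monomials of degree at most $r$ in $(x-x_Q)/\ell$. For $y\in\mathbb R^D$ put $P_y(x)=y\cdot\Phi_Q(\delta_x)$. Divide each cell into $q^d$ equal cubes, called *sites*. By equivalence of norms on polynomials, we can choose $q=q(r,d)$ so that for every $y$ there are a site $z$ and a coordinate $i$ with
$$c|y|\le\ell\,|\partial_iP_y|\le K|y|\quad\text{on }3z.\tag{4.2}$$

**Organization of the population.** A *packet* is a designated set of particles that begin a step at the same point. A *cluster* is a list of $\Lambda$ packets. A *kit* for $Q$ contains one cluster for each site of $Q$, each *level* $j\in\{0,\dots,J\}$ and each *phase* $\iota\in\{0,1\}$. Particles outside the kits are *free*.

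At every positive multiple $t_0$ of $\tau_J$ we recruit $2R$ kits for each cell. Each new cluster takes $\Lambda m$ free particles that were in its site at time $t_0-\delta$. These kits are *in service* at the branching times in $[t_0+\tau_J,t_0+2\tau_J)$. Afterwards their particles become free.

A cluster of level $j$ and phase $\iota$ is *merged* when recruited and at the times $(2i+\iota)\tau_j$, $i\in\mathbb Z$. It is *ready* at time $t$ if $\iota\equiv\lfloor t/\tau_j\rfloor-1\pmod2$. The last scheduled merger of a ready cluster in service thus lies in $(t-2\tau_j,t-\tau_j]$.

At a branching time the population is split into *groups*. These are the clusters being merged, the packets of the other clusters, and the remaining free particles taken singly. Only one member of a group $G$, its *parent*, may have offspring. Its position is denoted by $X_G$. The offspring of a packet form its successor. Those of a merged cluster are divided as evenly as possible into $\Lambda$ packets.

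As a group, a packet has level $0$, a newly recruited cluster has level $J$, and any other merged cluster has its own level. Groups of level $j$ therefore occur only at multiples of $\tau_j$.

**Initial positions.** At time zero we supply the kits corresponding to $t_0=-\tau_J$ and $t_0=0$, with $m$ particles in each packet. In one cell, the packets of each cluster of level $j$ are placed independently and uniformly in the cube of side $\sqrt{\tau_j}$ concentric with its site. This pattern is repeated periodically in all cells. The kits use a fraction $\varpi\preceq1/R$ of the $n$ particles. The others are sampled independently from the density $(p_0-\varpi)/(1-\varpi)$.

**The branching rule.** At a branching time $t$ we first check four conditions.

- **(G1)** $|w^i-1|\le\Lambda\sqrt\delta$ for all $i$, and $w^i\le(1+\Lambda\delta)w^{i'}$ whenever $i,i'$ are in the same packet.
- **(G2)** Every ancestral line satisfies $|X_v-X_u|\le\Lambda\sqrt{(v-u)\vee\delta}$ for $u\le v\le t$.
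- **(G3)** At time $t-\delta$, every site contained between $k/\Lambda$ and $k\Lambda$ particles.
- **(G4)** Every packet has between $m/2$ and $2m$ particles.

If one of these fails, or if Step 2 below fails, we speak of a *breakdown*. From a failed check onward, or after a failed Step 2, we use ordinary systematic resampling. Let $\chi_t$ be the indicator that there was no breakdown before $t$ and that the check at $t$ succeeds. It is $\mathcal F_{t-}$-measurable.

Suppose that $\chi_t=1$. Every cluster then lies within $2\ell/\Lambda$ of its site. Groups of level $j$, and ready clusters of level $j$ in service, have diameter $\preceq a_j\ell$. The kits of a cell hold $\preceq Rm\le k/R$ particles, so (G3) leaves enough free particles for recruitment. We carry out five steps.

*Step 1: balancing.* Divide the groups belonging to the kits of $Q$ into $\Lambda$ batches, putting the packets of each cluster in different batches. Treat all batches independently, as follows.

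Start from $x_i=w^i$. Suppose the number of positive coordinates exceeds the number of groups by more than $D$. Then some nonzero direction, supported on these coordinates, preserves every group sum and also $\Phi_Q(\sum x_i\delta_{X^i})$. Move along this line until a coordinate vanishes, choosing between the two endpoints so that the mean of $x$ is unchanged. Repeat as long as the supposition holds.

At the end, at most $D$ groups of each batch have more than one positive coordinate. Call these groups *undecided*. In every other group the remaining member is the parent.

*Step 2: choice of moves.* Since $D\Lambda<R$, we can select $R$ kits in service for $Q$ that have no undecided group. For $-r\le j\le J$, a *move of level $j$* in a kit is an integer valued signed measure on the parents in its ready clusters of level $j\vee0$, with total mass zero on each cluster. In each selected kit, and for each $j$, search for moves $\zeta_{j,1},\dots,\zeta_{j,D}$ such that
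$$|\zeta_{j,i}|\le\Lambda^4,\qquad |\Phi_Q(\zeta_{j,i})-a_j\mathbf e_i|\le a_j/(2D),\tag{4.3}$$
where $(\mathbf e_i)$ is the standard basis. If any search fails, Step 5 is omitted.

*Step 3: the remaining parents.* Each undecided group independently chooses its parent with probabilities proportional to $x_i$. Put $W_G=\sum_{i\in G}w^i$ and
$$\varepsilon_G=W_G\delta_{X_G}-\sum_{i\in G}w^i\delta_{X^i},\qquad \varepsilon'_G=W_G\delta_{X_G}-\sum_{i\in G}x_i\delta_{X^i}.$$
Then $\varepsilon_G'=0$ unless $G$ was undecided. Summing over the groups of the kits of $Q$, we have $\sum\Phi_Q(\varepsilon_G)=\sum\Phi_Q(\varepsilon'_G)$. Given $\mathcal F_{t-}$, member $i$ is the parent of $G$ with probability $w^i/W_G$. These choices are independent for the packets of one cluster.

*Step 4: rounding.* Let $g_G=W_G-\#G$, so that $\sum_Gg_G=0$. Order all groups so that those with parents in any dyadic cube of side at least $\ell$ are consecutive. Within a cell, put those with $g_G\ge0$ first, as in [5]. Add a single uniform variable on $[0,1)$ to all partial sums of $(g_G)$, take integer parts, and let $\hat g_G$ be the successive differences. Provisionally give the parent of $G$ exactly $\#G+\hat g_G\ge\lfloor W_G\rfloor$ offspring.

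Put $\rho_G=\hat g_G-g_G$. We split the rounding error $\sum\rho_G\delta_{X_G}$ into local pieces. For a dyadic cube $S$ of side $2^i\ell$, let $\rho_S=\sum_{X_G\in S}\rho_G$, and let $\upsilon_S$ be the uniform probability on the cell centres in $S$. If $S\ne\mathbb T^d$, let $S^+$ be the next larger dyadic cube containing it.

Translate $\upsilon_S$ along the axes, one cell at a time, onto each of the $2^d$ subcubes of $S^+$, and average. This gives
$$\upsilon_S-\upsilon_{S^+}=\sum_{Q\subset S^+}\varphi_{S,Q},\qquad |\varphi_{S,Q}|\le K2^{-i(d-1)},$$
where $\varphi_{S,Q}$ has mass zero and is carried by $3Q$. Since $\rho_{\mathbb T^d}=0$, telescoping over the scales yields
$$\sum_G\rho_G\delta_{X_G}=\sum_Q\Big(\sum_{X_G\in Q}\rho_G(\delta_{X_G}-\delta_{x_Q})+\sum_{S:\,Q\subset S^+}\rho_S\varphi_{S,Q}\Big).$$
Assign the first inner sum to level $J$. Assign $\rho_S\varphi_{S,Q}$ to the largest $j\in\{1,\dots,J\}$ with $a_j\le2^{-i(d-1)}$, or to level $0$ if there is none. Let $\nu_{Q,j}$ be the total assigned to level $j$.

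*Step 5: cancellation.* For $0\le j\le J$ put
$$v_j=\Phi_Q\Big(\nu_{Q,j}+\sum_G\varepsilon'_G\Big),$$
the sum being over the groups of level $j$ in the kits of $Q$. Put $v_j=0$ for $j<0$. In each selected kit set $z_{J+1}=0$, and do the following for $j=J,J-1,\dots,-r$. Let $y_j=z_{j+1}+v_j/R$ and solve
$$\sum_ic_i\Phi_Q(\zeta_{j,i})=-y_j .$$
Round each $c_i$ independently to an adjacent integer $\hat c_i$ with mean $c_i$, and put
$$\zeta_j=\sum_i\hat c_i\zeta_{j,i},\qquad z_j=y_j+\Phi_Q(\zeta_j).$$
Finally, add all the moves $\zeta_j$ to the provisional offspring numbers. This completes the rule.

Let $\omega_j(t)=1$ if $t$ is a multiple of $\tau_j$, which is always the case for $j\le0$. Otherwise let $\omega_j(t)=\delta/\tau_j$. Put $\omega(t)=\sum_{j=0}^Ja_j^2\omega_j(t)$. For sums over branching times,
$$\sum_{u<t\le u+2\tau_j}\omega_j(t)\le K\quad(j\ge0),\qquad \sum_{u<t\le u+\ell^2}\omega(t)\le K.\tag{4.4}$$
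Write $\mathbb E_t=\mathbb E(\cdot|\mathcal F_{t-})$ and $[g]=\ell\sum_Q\sup_{3Q}|\nabla g|$.

**Proposition 4.1.** *The rule defines a mechanism with $n_t\equiv n$. On $\{\chi_t=1\}$ the following hold.*

*(i) $|\zeta_j|\preceq m/R$ and $\mathbb E_t|\zeta_j|^2\preceq(m/R)^2\omega_j(t)$.*

*(ii) $|\langle e_t,g\rangle|\preceq(k/R)[g]$ and $\mathbb E_t\langle e_t,g\rangle^2\preceq(k/R)^2[g]^2\omega(t)$.*

*(iii) If Step 2 succeeds and $\|g\|_{i,\infty}\le(\Lambda\ell)^{-i}$ for $i\le r+1$, then $|\langle e_t,g\rangle|\le Kn^{-6}$.*

*Proof.* Put $\lambda=k\sqrt\delta$ and $\vartheta=\theta k^2\delta/\ell^2$. The definition of $\theta$ gives
$$\lambda^2\le\vartheta,\qquad \lambda2^{i(2-d)}\le\vartheta\quad(1\le2^i\le1/\ell).\tag{4.5}$$
This is where the quantity $N\ell^{d-2}$ enters. We first show that
$$|\nu_{Q,j}|\preceq ma_j\quad(j\ge0),\qquad \mathbb E_t\big(|\nu_{Q,j}|^2+a_j|\nu_{Q,j}|\big)\preceq\vartheta\quad(j\ge1).\tag{4.6}$$

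By (G1)–(G3), $\sum_{X_G\in Q}|g_G|\preceq\lambda$. In Step 4, any consecutive block with sum $g$ is rounded without bias to an adjacent integer. The error is below $1$ in modulus and has mean modulus at most $2|g|$. Applying this to single groups and to the two blocks of constant sign in $Q$, we get
$$\mathbb E_t\sum_{X_G\in Q}|\rho_G|\preceq\lambda,\qquad \sum_{X_G\in Q}|\rho_G|\preceq1+\lambda .$$
Since $a_J>\Lambda^{-3}$ and $1+\lambda\le m$, the first inner sum obeys (4.6).

Similarly, $|\rho_S|<1$ and $\mathbb E_t|\rho_S|\preceq\lambda2^{id}$. If $\rho_S\varphi_{S,Q}$ has level $j$, its total variation is $\preceq a_j$. For $j\ge1$, the expectation in (4.6) for this term is $\preceq\lambda2^{id}2^{-2i(d-1)}\le\vartheta$. There are $O(\log n)$ such terms for each $Q$, so (4.6) follows.

At most $D\Lambda$ groups of $Q$ are undecided, and each has weight $\preceq m$. Their diameter bounds and (4.6) give $|v_j|\preceq ma_j$. By (4.3), the linear system in Step 5 is invertible and $|c_i|\le2|y_j|/a_j$. Since $z_j=\sum_i(\hat c_i-c_i)\Phi_Q(\zeta_{j,i})$,
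$$|z_j|\le Ka_j,\qquad \mathbb E_t|z_j|\le K\,\mathbb E_t|y_j|.\tag{4.7}$$
Hence $|\zeta_j|\preceq m/R$, which proves (i) when $\omega_j(t)=1$.

Otherwise $j\ge1$ and there are no groups of level $j$ or higher. Downward induction over the boundedly many levels, using (4.6) and (4.7), gives $\mathbb E_t|y_i|\preceq\vartheta/a_i$ for $i\ge j$. It follows that
$$\mathbb E_t|y_j|^2\le2\mathbb E_t|v_j|^2+Ka_{j+1}\mathbb E_t|z_{j+1}|\preceq\vartheta .$$
The rounding of $c_i$ has second moment at most $c_i^2+|c_i|$. Thus $\mathbb E_t|\zeta_j|^2\preceq\vartheta/a_j^2=\theta k^2\delta/\tau_j$. By (4.1), $\theta k^2\le4(m/R)^2$, and (i) is proved.

The parent of a packet has at least $m/4$ provisional offspring, so by (i) the final numbers are nonnegative. Every step preserves the total $n$. Steps 1, 3 and 4 preserve conditional means. Given the outcome of Step 1, the success of Step 2 and the moves $\zeta_{j,i}$ are determined, and every $v_j$ and $z_j$ has mean zero. So every $\zeta_j$ has mean zero, and (1.1) holds.

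Now write $e_t=\sum_Qe_Q$, where
$$e_Q=\sum_G\varepsilon_G+\sum_j\nu_{Q,j}+\sum_{\text{selected kits}}\ \sum_j\zeta_j$$
and $G$ runs over the groups of the kits of $Q$. Each term has mass zero and is carried by $3Q$. The groups of level $j$ have total weight $\preceq Rm$ and diameter $\preceq a_j\ell$, and they occur only when $\omega_j(t)=1$. A move has mass zero on each of its clusters, whose diameters are $\preceq a_{j\vee0}\ell$.

Count the moves of negative level as belonging to level $0$. By (i) and (4.6), the level $j$ part of $\langle e_Q,g\rangle$ is then $\preceq Rm\,a_j\,\ell\sup_{3Q}|\nabla g|$ in modulus. Its conditional $L^2$ norm satisfies the same bound with the extra factor $\omega_j(t)^{1/2}$. Minkowski's inequality gives (ii).

If Step 2 succeeds, the recursion telescopes to $\Phi_Q(e_Q)=\sum_{\text{kits}}z_{-r}$, so $|\Phi_Q(e_Q)|\le Kn^{-7}$. There are at most $n$ cells, and $\sum_Q|e_Q|\le n$. Taylor expansion of $g$ about each $x_Q$ to order $r$ gives $|\langle e_t,g\rangle|\le Kn^{-6}+Kn\Lambda^{-r-1}$, which is (iii). □

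## 5. Convergence of $\pi^n$ and $\tilde\pi^n$

We now show that the mechanism of Section 4 is very unlikely to break down. By Lemma 2.1 and the Gaussian tails of the signal increments, (G1) and (G2) hold w.o.p. up to any fixed time. Also w.o.p., all weights are at most $2$, and $\Gamma$, $\eta$ and $\eta^{-1}$ are at most $\Lambda^{1/4}$. It remains to treat Step 2, (G4) and (G3).

We need Banaszczyk's transference theorem [3]: *in a Euclidean space of dimension $M$, the covering radius of a full lattice, multiplied by the length of the shortest nonzero vector of its dual, is at most $M/2$.*

**Lemma 5.1.** *W.o.p., Step 2 succeeds at every $t\le T$ with $\chi_t=1$.*

*Proof.* Fix $t$, a kit in service and a level $j\ge0$. Let $x_{z,1},\dots,x_{z,\Lambda}$ be the positions, after Step 3, of the parents in its ready cluster of site $z$. For a selected kit these positions are already known at Step 2. Let $\mathsf A$ be the matrix with the $M=q^d(\Lambda-1)$ columns
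$$a_j^{-1}\Phi_Q(\delta_{x_{z,i}}-\delta_{x_{z,1}}),\qquad i\ge2 .$$
On $\{\chi_t=1\}$ we have $\|\mathsf A\|\le K\Lambda^{3/2}$. We claim that on this event, w.o.p.,
$$\mathrm{dist}(\mathsf A^*y,\mathbb Z^M)\ge c(|y|\wedge1)\qquad\text{whenever }\Lambda^{-2}\le|y|\le\Lambda^{r+3}.\tag{5.1}$$

Fix $y$, and take the site $z$ and the coordinate given by (4.2). Follow the packets of its cluster from the last merger, or from time zero if there has been none. If the parents were chosen uniformly and independently, the packets would follow independent copies of the signal. By (G1) and Step 3, at each branching the probability of any choice of the $\Lambda$ parents is at most $(1+\Lambda\delta)^\Lambda$ times the uniform one. Moreover,
$$(1+\Lambda\delta)^{2\Lambda\tau_J/\delta}\le2 .$$
By successive conditioning, the law of $(x_{z,i})_i$ restricted to $\{\chi_t=1\}$ is at most twice the law obtained from independent signals.

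Under the latter law, given the point of merger if there is one, the $x_{z,i}$ are independent. By the Gaussian lower bound [1], each has density at least $c\tau_j^{-d/2}$ on a cube of side $\sqrt{\tau_j}$ inside $3z$. This cube is centred at the point of merger, or is the initial cube.

Parametrize by $[0,1]$ a segment crossing this cube in the chosen direction. On it $P_y/a_j$ is monotone, with derivative of modulus between $c|y|$ and $K|y|$. The parameters at which it is within $\varepsilon(|y|\wedge1)$ of a given translate of $\mathbb Z$ form a set of measure at most
$$(K|y|+2)\,\frac{2\varepsilon(|y|\wedge1)}{c|y|}\le\frac12,$$
if the constant $\varepsilon$ is small. So, given $x_{z,1}$, each of the $\Lambda-1$ corresponding entries of $\mathsf A^*y$ independently has probability at least $c$ of being $\varepsilon(|y|\wedge1)$ away from $\mathbb Z$. The inequality in (5.1) therefore fails for this $y$ with probability at most $Ke^{-c\Lambda}$. A union bound over a net of mesh $\Lambda^{-4}$ proves the claim.

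Now give $\mathbb R^M$ the Euclidean norm
$$\|x\|^2=\Lambda^{-6}|x|^2+\Lambda^{2r+2}|\mathsf Ax|^2 .$$
Its dual norm is given by
$$\|l\|_*^2=\min_y\big(\Lambda^6|l-\mathsf A^*y|^2+\Lambda^{-2r-2}|y|^2\big).$$
Let $l\in\mathbb Z^M\setminus\{0\}$. If $|y|\le\Lambda^{-7/4}$, then $|l-\mathsf A^*y|\ge\frac12$. If $|y|\ge\Lambda^{r+3}$, the second term is at least $\Lambda^4$. In between, (5.1) bounds the first term below by $c\Lambda^{5/2}$. In all cases $\|l\|_*\ge M$. By the transference theorem, every point of $\mathbb R^M$ is within $\|\cdot\|$-distance $1$ of $\mathbb Z^M$.

Taking $|y|=1$ in (5.1) shows that any $v$ with $|v|\le1$ equals $\mathsf Ax$ for some $x$ with $|x|\le K$. Hence there is $l\in\mathbb Z^M$ with
$$|l|\le2\Lambda^3,\qquad |\mathsf Al-v|\le\Lambda^{-r-1}.$$
The corresponding move has total variation at most $2\sqrt M|l|\le\Lambda^4$. To obtain (4.3), take $v=\mathbf e_i$, and for $j=0$ also $v=\Lambda^{j'}\mathbf e_i$ with $-r\le j'<0$. □

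**Lemma 5.2.** *W.o.p., (G4) holds at $t+\delta$ for every $t\le T$ with $\chi_t=1$.*

*Proof.* Follow a packet between two mergers. At each branching its size changes by $g_G$, by $\rho_G$, and by the moves acting on it.

By (2.2), the sum of the $g_G$ is a stochastic integral against $dI+\Delta\,dt$ over a time at most $\ell^2$. Stop it at the beginning of the first step that follows a breakdown or in which (G4) fails. Its integrand then has $L^p$ norm $\preceq m$ for each $p$. By Burkholder's inequality, w.o.p. the sum has modulus $\preceq m\ell\le m/R$.

The other changes, multiplied by $\chi$, are martingale differences of modulus $\preceq m/R$. We have $\mathbb E_t\rho_G^2\le|g_G|\preceq k\sqrt\delta$. By (4.5), Proposition 4.1(i) and (4.4), the conditional variances therefore have sum
$$\preceq k\sqrt\delta\,\ell^2/\delta+(m/R)^2\le\theta k^2+(m/R)^2\preceq(m/R)^2 .$$
By Freedman's inequality, w.o.p. the packet size changes by $\preceq m/R$ in all.

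Mergers and moves do not themselves change the size of a cluster. The same estimates for $g_G$ and $\rho_G$ show that this size stays $\Lambda m+o(m)$ throughout the cluster's life, which is shorter than $\ell^2$. So each packet has size $m+o(m)$ when it is formed, and keeps such a size. □

**Lemma 5.3.** *W.o.p., (G3) holds at $\delta$, and at $t+\delta$ for every $t\le T$ with $\chi_t=1$.*

*Proof.* Bound the indicator of a site from below and from above by smooth functions $f\ge0$ with $\int f\ge c\ell^d$ and $\|f\|_{i,1}\le K\ell^{d-i}$ for $i\le d+1$. We apply (2.5) to each of them. The imbedding $W^{d,1}\subset L^\infty$ on cubes gives
$$\sum_Q\sup_{3Q}|g|\le K\sum_{i\le d}\ell^{i-d}\|g\|_{i,1}.$$
Hence, by (2.4),
$$\sum_Q\sup_{3Q}|\psi_0|\le K\Gamma,\qquad [\psi_u]^2\le K\Gamma^2\Big(1\wedge\frac{\ell^2}{t-u}\Big).\tag{5.2}$$

Condition on an observation path with $\Gamma\le\Lambda^{1/4}$, and stop the martingales if $\eta$ exceeds $\Lambda$ or a weight exceeds $2$.

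In $S_1$, the kits and the term $\varpi n\int\psi_0$ contribute $\preceq k/R$. The independent particles contribute a centred sum with terms $\preceq1$ and variance $\preceq k$.

On $\{\chi_t=1\}$, each cell contains $\preceq k$ particles at all times before $t$. So the quadratic variation of $S_2$ is $\preceq k\ell^{-2}\int_0^t[\psi_u]^2du\preceq k$.

In $S_3$ we may insert the factors $\chi_u$. By Proposition 4.1(ii), the increments are $\preceq k/R$. By (4.4) and (5.2), their conditional variances have sum
$$\preceq(k/R)^2\sum_{u\le t}[\psi_u]^2\omega(u)\preceq(k/R)^2 .$$

Since $\sqrt k\le k/R$, Freedman's inequality shows that w.o.p. $n|\langle V^n_t-V_t,f\rangle|\preceq k/R$, both for $t=0$ and on $\{\chi_t=1\}$. But $n\langle V_t,f\rangle$ lies between $ck/\Gamma$ and $K\Gamma k$. Dividing by $\eta_t$ gives (G3). □

Condition (G4) holds at the first branching by construction. The three lemmas and induction over the branching times show that w.o.p. there is no breakdown before any fixed time.

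**Theorem 5.4.** *Assume (S), $0<\alpha<1$ and $0<\beta<\beta_*$. For every $s>d/2$, the mechanism of Section 4 satisfies*
$$\mathcal E_s(\pi^n)\le K(n^{-1}+n^{-2s\beta}),\qquad \mathcal E_s(\tilde\pi^n)\le K(n^{-2\alpha}+n^{-1}+n^{-2s\beta}).$$

*Proof.* Let $\Omega_n$ be the event that $\Gamma\le\Lambda$ and that, up to time $T+1$, there is no breakdown and no weight exceeds $2$. The norm $\|\cdot\|_{-s}$ is bounded on probability measures, so the complement of $\Omega_n$ contributes a negligible amount.

First let $f(x)=e^{2\pi\mathrm ip\cdot x}$ with $|p|\le F_0=(\Lambda\ell)^{-1}$. By (2.4),
$$\|\psi_u\|_{i,\infty}\le K\Gamma F_0^i\quad(i\le r+1),\qquad \int_0^t\|\nabla\psi_u\|_{0,\infty}^2du\le K\Gamma^2\log(2+|p|).$$
There are at most $Tn^2$ branching times. On $\Omega_n$, Proposition 4.1(iii) therefore gives $|S_3|\le K\Gamma n^{-4}\sup\eta$.

By Poisson summation, the average of $\psi_0$ over any translate of the grid of mesh $\ell$ differs from $\int\psi_0$ by at most $K\ell^{r+1}\|\psi_0\|_{r+1,\infty}$. The initial kits are periodic. Hence $S_1$ is a centred sum of $n(1-\varpi)$ independent values of $\psi_0$, up to an error at most $K\Gamma n^{-7}$.

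Conditioning on $Y$ and using Burkholder's inequality, we bound the $L^4$ norms of $S_1$ and $S_2$ by $K(n\log(2+|p|))^{1/2}$. Now
$$\langle\pi^n_t-\pi_t,f\rangle=\eta_t^{-1}\big\langle V^n_t-V_t,\ f-\langle\pi_t,f\rangle\big\rangle.\tag{5.3}$$
The estimates for $p$ and for $0$, together with the moment bounds on $\eta^{-1}$, give
$$\mathbb E\big(|\langle\pi^n_t-\pi_t,f\rangle|^2;\Omega_n\big)\le Kn^{-1}\log(2+|p|).$$
Since $s>d/2$, the frequencies $|p|\le F_0$ contribute at most $K/n$.

For the remaining frequencies, let $\mu$ be $\pi_t$ or $\pi^n_t$. On $\Omega_n$ it gives mass $\preceq\ell^d$ to each cell. For $F\ge F_0$, convolve $\mu$ with the uniform probability on a cube of side $(\Lambda F)^{-1}\le\ell$. The result is a probability density $\preceq(\ell F)^d$. Parseval's identity then gives $\sum_{|p|\le2F}|\hat\mu(p)|^2\preceq(\ell F)^d$. Summing over $F=2^iF_0$,
$$\sum_{|p|>F_0}|p|^{-2s}|\hat\mu(p)|^2\preceq(\Lambda\ell)^{2s}.$$
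As $2s>1$, the left side is at most $(\Lambda^{C+1}\ell)^{2s}\le n^{-2s\beta}$, by the choice of $\epsilon$. This proves the first bound. The second follows from the first inequality in (3.3). □

We can now determine the optimal exponent.

**Theorem 5.5.** *Assume (S), and let $s>d/2$, $s\ge1$ and $0<\alpha<1$. Then*
$$\lim_{n\to\infty}\frac{-\log\inf\mathcal E_s(\tilde\pi^n)}{2\log n}=\min\Big\{\alpha,\ \frac12,\ \frac{s(1-\alpha)}{(d-2)_+}\Big\},$$
*where the infimum is over all mechanisms. If $\alpha\ge1/d$, the same formula holds for $\pi^n$ with the first entry of the minimum removed. If $\alpha=\frac12$ and $s>\max\{1,d/2,d-2\}$, then*
$$c/n\le\inf\mathcal E_s(\tilde\pi^n)\le K/n .$$

*Proof.* Theorem 3.2(a) and (b) give the lower bounds on the errors, because $\delta^s\le\delta$, and $\delta^s=o(1/n)$ when $\alpha\ge1/d$. For the upper bounds, let $\beta$ increase to $\beta_*$ in Theorem 5.4, and note that $s\alpha\ge\alpha$ and $s/d>\frac12$. In the last case $s\beta_*>\frac12$, so a single $\beta$ suffices. □

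Maximizing over $\alpha$ gives (1.3). The maximum is attained when $\alpha$ equals this exponent.

## 6. A central limit type theorem

For independent branching, the fluctuations identified in [10] are driven by the branching noise, and the motion of the particles is negligible in the limit. For our mechanism the branching noise disappears, however close $\alpha$ is to $1$.

**Theorem 6.1.** *Assume (S), $0<\alpha<1$ and $0<\beta<\beta_*$, and use the mechanism of Section 4. Let $s>1/(2\beta)$ and $t\le T$. Then $\sqrt n(\pi^n_t-\pi_t)$ converges in law in $H^{-s}$, jointly with $Y$, to a random element $\Xi_t$. Given $Y$, this limit is centred Gaussian, and for smooth real $f$,*
$$\mathrm{Var}(\langle\Xi_t,f\rangle|Y)=\frac1{\langle V_t,1\rangle^2}\Big(\langle\pi_0,\psi_0^2\rangle+\int_0^t\langle V_u,1\rangle\langle V_u,|\sigma^*\nabla\psi_u|^2\rangle\,du\Big).\tag{6.1}$$
*Here $\psi$ is the dual with terminal value $f-\langle\pi_t,f\rangle$. If $\alpha>\frac12$, the same statement holds for $\tilde\pi^n_t$.*

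*Proof.* Choose $s'$ with $1/(2\beta)<s'<s$. Then $s'>d/2$, since $\beta<1/d$. By Theorem 5.4, $\sqrt n(\pi^n_t-\pi_t)$ is bounded in mean square in $H^{-s'}$. It is therefore tight in $H^{-s}$, and it suffices to identify the limit for each $f$.

We use (5.3) and (2.5). The proof of Theorem 5.4 shows that $S_3\to0$ and $\eta_u\to\langle V_u,1\rangle$ in probability. It also shows that $S_1$ is, up to a vanishing error, a centred sum of $n(1-\varpi)$ conditionally independent values of $\psi_0$. Their sampling density tends uniformly to $p_0$, and $\langle\pi_0,\psi_0\rangle=0$. Given $Y$, the variable $n^{-1/2}S_1$ is thus asymptotically normal with variance $\langle\pi_0,\psi_0^2\rangle$.

The continuous martingale with terminal value $n^{-1/2}S_2$ has quadratic variation
$$\int_0^\cdot\eta_u^2\,\frac1n\sum_i(w^i_u)^2|\sigma^*\nabla\psi_u(X^i_u)|^2du .$$
By (2.1), Theorem 5.4 and the moment bounds on $\eta$ and $\Gamma$, this converges in probability to
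$$\int_0^\cdot\langle V_u,1\rangle\langle V_u,|\sigma^*\nabla\psi_u|^2\rangle\,du .$$

Every subsequence has a further subsequence along which these convergences hold conditionally on almost every $Y$. Given $Y$, the limiting variation is deterministic. The martingale central limit theorem then gives a Gaussian limit for $n^{-1/2}S_2$. It is independent of the limit of $n^{-1/2}S_1$, because $S_1$ is known at time zero. Dividing by $\eta_t$ yields (6.1).

Finally, (3.3) gives $n\,\mathbb E\|\pi^n_t-\tilde\pi^n_t\|_{-s}^2\le Kn\delta$, which tends to zero when $\alpha>\frac12$. □

*Remark 6.2.* For smooth test functions the hybrid filter thus has a sharp transition. The Monte Carlo rate is attainable for every $\alpha<1$, while by Theorem 3.2(c) no mechanism converges for $\alpha>1$. Convergence also fails at $\alpha=1$ when $d\ge3$. We leave open the case $\alpha=1$, $d\le2$, and the size of the factor $n^{o(1)}$ in (1.2).
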